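\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[a4paper,margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\msr}{\mathscr}
\newcommand{\ve}{\varepsilon}
\newcommand{\tU}{\widetilde U}
\newcommand{\tPhi}{\widetilde\Phi}
\newcommand{\one}{\mathbf 1}
\newcommand{\di}{\mathrm d}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textsc{Smooth Lions Lifts Factor through Finitely Many Moments}}
\author{Claude}
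\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Functionals of a probability measure are commonly differentiated by lifting them to a space of random variables. The lift to $L^2$ of a very regular functional may fail to be twice Fr\'echet differentiable, and we determine which functionals avoid this failure. They depend only on the mean and the covariance matrix. More generally, a lift to $L^p$ with a Taylor expansion of order $p$ at every point factors through the moments of degree at most $p$. For convex or continuously differentiable lifts, a dense set of such points suffices. The proof derives a kernel inclusion from law invariance and integrates it along the fibers of the moment map. We deduce a classification of the $C^r$ lifts on $L^2$ for $2\le r\le\infty$.

The order $p$ is optimal, and we also study the critical class, in which the Taylor remainder is only $O(\|h\|_p^p)$, for an integer $p\ge2$. Its elements satisfy a Lipschitz bound in the Zolotarev distance. At measures with a bounded positive density on a ball of $\R^d$, they are Fr\'echet differentiable in a dual Sobolev norm and satisfy a central limit theorem when $d<2p$. The central limit theorem fails whenever $d\ge 2p$.
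\end{abstract}

{\footnotesize\textbf{Mathematics Subject Classification (MSC2020):} 46G05, 49N80, 60F05, 58C20.}

\section{Introduction}

We consider real functionals $U$ on the space $\mc P_p(\R^d)$ of probability measures with a finite moment of order $p\in[1,\infty)$. Examples are the risk of a mean field neural network and the value function of a mean field control problem. Following P.-L.Lions, one associates with $U$ its \emph{lift}
\[
 \tU(X):=U(\Law X),\qquad X\in L^p:=L^p(\Omega;\R^d),
\]
where $\Omega$ is a standard atomless probability space. For $p=2$, the Fr\'echet derivative of $\tU$ gives the Lions derivative of $U$, see the book by R.Carmona \& F.Delarue~\cite[Chapter~5]{CD}.

Second derivatives are needed in It\^o's formula and in Bellman equations. It is then natural to ask that $\tU$ be twice Fr\'echet differentiable, as is done for instance in the work by H.Pham \& X.Wei~\cite{PW}. This requirement is known to be restrictive. R.Buckdahn, J.Li, S.Peng \& C.Rainer~\cite{BLPR} observed that it can fail for $U(\mu)=\int\varphi\,\di\mu$ with $\varphi$ smooth, in line with the classical degeneracy of superposition operators on $L^2$, for which we refer to the book by J.Appell \& P.Zabrejko~\cite{AZ}. W.Gangbo \& A.M\'esz\'aros~\cite[Appendix~A]{GM} showed that $C^{2,\alpha}$ regularity of the lift severely restricts the interaction energies $\int\varphi\,\di\mu^{\otimes n}$. In Banach space theory, A.Nemirovskii \& S.Semenov~\cite{NS} described the rearrangement invariant \emph{polynomials} on $L^p$, see also M.Gonz\'alez, R.Gonzalo \& J.Jaramillo~\cite{GGJ}. The work \cite{NS} also contains an obstruction to approximation by functions with a uniformly continuous second derivative.

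These results leave the following question, which is implicit in them and to which we know no earlier general answer.
\begin{center}
\emph{Which functionals have a twice Fr\'echet differentiable lift?}
\end{center}
We answer it, together with its analogue for every $p$, with no assumption on the form of $U$ and no continuity assumption on its highest derivative.

Our approach comes from the work by A.Descours \& G.Lacour~\cite{DL} on neural network training. They replace Lions derivatives by differentiation in a linear space containing the measures. They also show that, under a constant rank assumption, the inclusion $\Ker D\Phi\subset\Ker DQ$ forces a quantity $Q$ to factor locally through a finite dimensional observation $\Phi$ \cite[Theorem~3]{DL}. There the inclusion is a hypothesis. We show that smoothness of a lift \emph{implies} it, for the observation
\[
 \Phi_k(\mu):=\Big(\int x^\alpha\,\di\mu(x)\Big)_{1\le|\alpha|\le k},\qquad k:=\lfloor p\rfloor .
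\]

Let $\mc O\subset\mc P_p(\R^d)$ be open and $U:\mc O\to\R$. We call $\mu\in\mc O$ a \emph{Taylor point} of $U$ if, for some $X$ with law $\mu$, there is a continuous polynomial $P$ on $L^p$ of degree at most $k$ such that $P(0)=U(\mu)$ and
\begin{equation}\label{eq:taylor}
 \tU(X+h)=P(h)+o(\|h\|_p^p)\qquad\text{as }\|h\|_p\to0 .
\end{equation}
This holds whenever $\tU$ is $\lceil p\rceil$ times Fr\'echet differentiable at $X$. Our first result concerns a single such point.

\begin{thm}[Derivatives at a Taylor point]\label{thm:point}
Let $\mu$ be a Taylor point of $U$. There is a polynomial $q_\mu$ on $\R^d$ of degree at most $k$ such that, for every $\nu\in\mc P_p(\R^d)$,
\begin{equation}\label{eq:flat}
 U\big((1-\ve)\mu+\ve\nu\big)=U(\mu)+\ve\langle q_\mu,\nu-\mu\rangle+o(\ve)\qquad\text{as }\ve\downarrow0 .
\end{equation}
Moreover, at every $X$ with law $\mu$ one has $D\tU(X)(h)=\E[\nabla q_\mu(X)\cdot h]$. In particular,
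\begin{equation}\label{eq:kernel}
 \Ker D\tPhi_k(X)\subset\Ker D\tU(X).
\end{equation}
\end{thm}

Integrating these identities gives our main result. Convexity of a set of measures always refers to mixtures, so that Wasserstein balls and the whole space are convex.

\begin{thm}[Factorization through moments]\label{thm:factor}
Let $\mc O\subset\mc P_p(\R^d)$ be open and convex, and let $U:\mc O\to\R$ satisfy one of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item Every point of $\mc O$ is a Taylor point.
\item The Taylor points are dense in $\mc O$ and, near each point, one of $\pm\tU$ is the sum of a continuous convex function and a $C^1$ function.
\end{enumerate}
Then $U=F\circ\Phi_k$ on $\mc O$ for some function $F$.
\end{thm}

Thus a Fr\'echet differentiable lift to $L^1$ depends only on the mean, and a twice Fr\'echet differentiable lift to $L^2$ depends only on the mean $m(\mu)$ and the covariance matrix $\Sigma(\mu)$. In the Hilbert case we obtain necessary and sufficient conditions.

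\begin{coro}\label{coro:hilbert}
Let $p=2$ and $U:\mc P_2(\R^d)\to\R$.
\begin{enumerate}[label=(\roman*)]
\item For an integer $r\ge2$, the lift is $C^r$ if and only if $U(\mu)=F(m(\mu),\Sigma(\mu))$, where $(m,A)\mapsto F(m,AA^\top)$ is $C^r$ on $\R^d\times\R^{d\times(r+2)d}$.
\item The lift is $C^\infty$ if and only if $U(\mu)=F(m(\mu),\Sigma(\mu))$ with $F\in C^\infty(\R^d\times\mathrm{Sym}_d)$.
\item Suppose that the lift is continuous, and semiconvex or semiconcave. Then the Taylor points are dense if and only if $U$ is a function of the mean and the covariance.
\end{enumerate}
\end{coro}

Assertion (iii) identifies the law invariant convex functions on $L^2$ for which the density conclusion of Alexandrov's theorem survives. Note also that factorization is preserved by pointwise limits. The $C^{1,1}$ regularization of J.-M.Lasry \& P.-L.Lions~\cite{LL} therefore has no twice differentiable counterpart among law invariant functions. A further consequence is that smooth lifts are too few to serve as test functions, even for the equation $\partial_tu=0$.

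\begin{coro}\label{coro:test}
Let $\mc T$ be the class of functions $\phi$ on $(0,T)\times\mc P_2(\R)$ which are differentiable in $t$ and such that each $\phi(t,\cdot)$ has a twice Fr\'echet differentiable lift. There is a continuous $u\not\equiv0$ on $[0,T]\times\mc P_2(\R)$, with $u(T,\cdot)=0$, such that $\partial_t\phi=0$ at every local extremum of $u-\phi$, for every $\phi\in\mc T$.
\end{coro}

Viscosity solutions relative to $\mc T$ are thus not unique. This statement does not concern definitions whose test functions on $L^2$ need not be law invariant.

The order in Theorem~\ref{thm:factor} is optimal, because $o$ cannot be replaced by $O$ in \eqref{eq:taylor}, see Remark~\ref{rmk:sharp}. This leads to a second question: is the best smoothness that does not force factorization sufficient for the Delta method? For an integer $p\ge2$, we say that $U:\mc P_p(\R^d)\to\R$ belongs to the \emph{critical class} $\mc C_p(K)$ if, at every $X$, there is a continuous polynomial $P_X$ of degree at most $p-1$ with
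\begin{equation}\label{eq:critical}
 |\tU(X+h)-P_X(h)|\le K\|h\|_p^p,\qquad h\in L^p .
\end{equation}
This holds for some $K$ if $D^{p-1}\tU$ is Lipschitz. We use the distance of V.Zolotarev~\cite{Z},
\[
 \zeta_p(\mu,\nu):=\sup_{\psi\in\mc Z_p}\langle\psi,\nu-\mu\rangle,\qquad
 \mc Z_p:=\big\{\psi\in C(\R^d)\mid \|\partial_e^p\psi\|_\infty\le1\text{ for all unit vectors }e\big\},
\]
where derivatives are taken in the sense of distributions. Let $I$ be the closed unit ball of $\R^d$, and let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu$.

\begin{thm}[Delta method in the critical class]\label{thm:critical}
Let $p\ge2$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If $U\in\mc C_p(K)$ and $\mu,\nu$ are compactly supported with $\Phi_{p-1}(\mu)=\Phi_{p-1}(\nu)$, then
\[
 |U(\nu)-U(\mu)|\le(2p)^pK\,\zeta_p(\mu,\nu).
\]
\item Let $d<2p$, $\max(1,d/2)<s<p$ and $\msr H:=H^s(I)'$. Let $U\in\mc C_p(K)$, and let $\mu\in\mc P(I)$ have a bounded density which is positive almost everywhere on $I$. There is $\psi\in H^s(I)$ such that
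\[
 U(\nu)=U(\mu)+\langle\psi,\nu-\mu\rangle+o(\|\nu-\mu\|_{\msr H}),\qquad \nu\in\mc P(I).
\]
Consequently, $\sqrt N\big(U(\mu^N)-U(\mu)\big)$ converges in law to $\mc N(0,\Var_\mu\psi)$.
\item Let $d\ge2p$ and let $\mu$ be uniform on $I$. There are $K,c>0$, $U\in\mc C_p(K)$ and $N_j\to\infty$ such that
\[
 \mathbb P\big(U(\mu^{N_j})-U(\mu)\ge cN_j^{-p/d}\big)\longrightarrow1 .
\]
Hence $\sqrt N\big(U(\mu^N)-U(\mu)\big)$ has no centered Gaussian limit, and it is not tight if $d>2p$.
\end{enumerate}
\end{thm}

The bound in (i) is optimal up to its constant, since $\langle\psi,\cdot\rangle\in\mc C_p(1/p!)$ for $\psi\in\mc Z_p$. Choosing a norm that makes a statistical functional Fr\'echet differentiable is a classical strategy, developed in particular by R.Dudley~\cite{Du}. Here the differentiability in a dual Sobolev norm, which is assumed in \cite{DL}, is deduced from the regularity of the lift.

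For $p=2$ and $d\ge4$, Theorems~\ref{thm:factor} and~\ref{thm:critical} give a dichotomy. A Lipschitz gradient on $L^2$ does not ensure a central limit theorem, while a second Fr\'echet derivative leaves only functions of the mean and the covariance. Other kinds of regularity are therefore needed, such as that of \cite{DL} or the conditions on linear functional derivatives in the work by B.Jourdain \& A.Tse~\cite{JT}.

\begin{ex}
Consider the risk of a shallow network,
\[
 \mc R(\mu)=\tfrac12\E_{(x,y)\sim\pi}|g_\mu(x)-y|^2,\qquad g_\mu(x)=\int\sigma(w,x)\,\di\mu(w),
\]
with $\sigma$ smooth and bounded and $y$ square integrable. Setting $\psi_\mu(w):=\E_\pi[(g_\mu(x)-y)\sigma(w,x)]$, we have
\[
 \mc R(\nu)=\mc R(\mu)+\langle\psi_\mu,\nu-\mu\rangle+\tfrac12\E_\pi|g_\nu-g_\mu|^2 .
\]
If $\mu$ is a Taylor point, then \eqref{eq:flat} with $\nu=\delta_w$ shows that $\psi_\mu$ is a polynomial. It is bounded, hence constant, and so $\mc R(\nu)\ge\mc R(\mu)$ for all $\nu$. The lifted risk can thus be twice Fr\'echet differentiable on $L^2$ only at global minimizers.
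\end{ex}

Section~\ref{sec:lifts} describes the symmetries of a lift, and Section~\ref{sec:prelim} fixes the framework and states the known results that we use. The proofs are in Section~\ref{sec:proofs}. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Lions lifts and their symmetries}\label{sec:lifts}

An \emph{automorphism} of $\Omega$ is a measure preserving bijection, defined up to null sets. All standard atomless probability spaces are isomorphic, so we may take $\Omega=[0,1]$ or $\Omega=[0,1]^2$ as convenient. Every automorphism $\tau$ acts isometrically on $L^p$, and $\tU(X\circ\tau)=\tU(X)$.

A \emph{continuous polynomial} of degree at most $k$ on a Banach space is a function $\sum_{j=0}^kA_j(h,\dots,h)$, where $A_j$ is a bounded $j$-linear form. By H\"older's inequality, the lift $\tPhi_k$ is a vector of such polynomials on $L^p$.

Restriction to lines shows that the polynomials in \eqref{eq:taylor} and \eqref{eq:critical} are unique. If $X\circ\tau=X$, then $\tU(X+h\circ\tau)=\tU(X+h)$. By uniqueness, in both cases the Taylor polynomial at $X$ satisfies
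\begin{equation}\label{eq:inv}
 P(h\circ\tau)=P(h)\qquad\text{whenever }X\circ\tau=X .
\end{equation}
The same identity holds for each homogeneous component of $P$.

The role of the order $p$ can now be explained. Moving a mass $\ve$ over a fixed distance is a perturbation of size $\ve^{1/p}$ in $L^p$. An expansion of order $p$ therefore determines the first derivative of $U$ along mixtures, and \eqref{eq:inv} constrains that derivative.

\section{Preliminary results}\label{sec:prelim}

\subsection{Functional framework}

The space $\mc P_p(\R^d)$ carries the Wasserstein distance $W_p$. A mixture segment $\mu_t=(1-t)\mu_0+t\mu_1$ is continuous, since $W_p^p(\mu_t,\mu_{t'})\le|t-t'|\,W_p^p(\mu_0,\mu_1)$. A function $f$ on a Hilbert space is \emph{semiconvex} if $f+\lambda\|\cdot\|^2$ is convex for some $\lambda$, and \emph{semiconcave} if $-f$ is semiconvex.

We call $\mu$ \emph{regular} if no nonconstant polynomial of degree at most $k$ has a gradient vanishing $\mu$-almost everywhere. Equivalently, $D\tPhi_k(X)$ is onto when $X$ has law $\mu$. If $\gamma$ is the standard Gaussian measure, then $(1-\ve)\mu+\ve\gamma$ is regular for every $\mu$ and every $\ve\in(0,1]$. In particular, regular measures are dense.

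We write $H^s(I)$ for the Sobolev space of the interior of $I$. Polynomials are dense in it. The embedding $W^{p,\infty}(I)\subset H^s(I)$ is compact for $s<p$, and $H^s(I)$ embeds in a H\"older space on $I$ for $s>d/2$, see the book by R.Adams \& J.Fournier~\cite{AF}. In the latter case $x\mapsto\delta_x$ is bounded and continuous from $I$ to the Hilbert space $\msr H=H^s(I)'$. By independence,
\begin{equation}\label{eq:fluct}
 \E\|\mu^N-\mu\|_{\msr H}^2\le C/N,\qquad\mu\in\mc P(I).
\end{equation}

\subsection{Known results}

\begin{enumerate}[label={\bf K\arabic*}]
\item\label{K:rearr} (Rearrangement, \cite[Lemma~5.23]{CD}). If $X$ and $X'$ have the same law and $\ve>0$, there is an automorphism $\tau$ with $|X\circ\tau-X'|\le\ve$ almost surely. Applying this to the first component of an optimal coupling gives
\[
 W_p(\Law X,\nu)=\inf\{\|X-Y\|_p\mid\Law Y=\nu\}.
\]
In particular, $U$ is continuous whenever $\tU$ is.
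\item\label{K:schwarz} (Smooth invariants, G.Schwarz~\cite{S}). If $f\in C^\infty(\R^d\times\R^{d\times d})$ satisfies $f(m,AO)=f(m,A)$ for all orthogonal $O$, then $f(m,A)=F(m,AA^\top)$ for some $F\in C^\infty(\R^d\times\mathrm{Sym}_d)$.
\item\label{K:alex} (Alexandrov's theorem, \cite[Section~6.4]{EG}). A semiconvex function on an open ball of $\R^n$ has a second order Taylor expansion at almost every point.
\item\label{K:cub} (Cubature, \cite{BT}). Let a finite positive measure be carried by a bounded Borel set $B\subset\R^d$, and let $n\ge0$. Some finitely supported positive measure on $B$ gives the same integral to every polynomial of degree at most $n$.
\end{enumerate}

\section{Proofs of the results}\label{sec:proofs}

We use two lemmas from Appendix~\ref{app}. Lemma~\ref{lem:poly} expresses invariant polynomials in terms of moments. Lemma~\ref{lem:law} shows that \eqref{eq:taylor} holds at every random variable whose law is a Taylor point.

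\begin{proof}[Proof of Theorem~\ref{thm:point}]
Take $\Omega=[0,1]^2$, with coordinates $(a,b)$. By Lemma~\ref{lem:law}, it is enough to treat $X=X(a)$. Let $P$ be the Taylor polynomial at $X$.

\textit{First step - Existence of the derivative along mixtures.}
For $Z\in L^p([0,1];\R^d)$ and $\theta\in L^p([0,1];\R)$, set $(Z\otimes\theta)(a,b):=Z(a)\theta(b)$. The map $\theta\mapsto P(Z\otimes\theta)$ is a continuous polynomial of degree at most $k$. By \eqref{eq:inv}, it is invariant under automorphisms of the variable $b$. Lemma~\ref{lem:poly} shows that it is a polynomial of degree at most $k$ in $\int\theta,\dots,\int\theta^k$. For $\theta=\one_{[0,\ve]}$ all these integrals equal $\ve$. Hence
\[
 \ve\longmapsto P(Z\otimes\one_{[0,\ve]})
\]
is a polynomial of degree at most $k$ on $[0,1]$, equal to $U(\mu)$ at $0$. Let $\Lambda(Z)$ be its derivative at $0$.

By Lagrange interpolation, there are constants $\lambda_i$ with $f'(0)=\sum_{i=0}^k\lambda_if(i/k)$ for all polynomials $f$ of degree at most $k$. Thus
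\begin{equation}\label{eq:Lambda}
 \Lambda(Z)=\sum_{i=0}^k\lambda_i\,P(Z\otimes\one_{[0,i/k]}),
\end{equation}
and $\Lambda$ is a continuous polynomial of degree at most $k$.

Let $Y=Y(a)$ have law $\nu$, and put $h=(Y-X)\otimes\one_{[0,\ve]}$. Then $X+h$ has law $(1-\ve)\mu+\ve\nu$, and $\|h\|_p^p=\ve\|Y-X\|_p^p$. By \eqref{eq:taylor},
\begin{equation}\label{eq:mix}
 U\big((1-\ve)\mu+\ve\nu\big)=U(\mu)+\ve\Lambda(Y-X)+o(\ve).
\end{equation}

\textit{Second step - Linearity in the moments.}
The left-hand side of \eqref{eq:mix} depends on $Y$ only through $\nu$. Therefore $Y\mapsto\Lambda(Y-X)$ is an invariant polynomial, and Lemma~\ref{lem:poly} gives a polynomial $G$ with $\Lambda(Y-X)=G(\Phi_k(\nu))$. Replacing $\nu$ by $(1-t)\mu+t\nu$ in \eqref{eq:mix} multiplies the derivative by $t$. With $z_0=\Phi_k(\mu)$ and $z=\Phi_k(\nu)$, this reads
\[
 G\big(z_0+t(z-z_0)\big)=t\,G(z),\qquad 0\le t\le1 .
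\]
Differentiation at $t=0$ gives $G(z)=\nabla G(z_0)\cdot(z-z_0)$. This is \eqref{eq:flat}, with $q_\mu(x):=\sum_\alpha\partial_\alpha G(z_0)x^\alpha$.

\textit{Third step - The Fr\'echet derivative.}
Since $p\ge1$, the lift is differentiable at $X$ and its derivative is the linear part of $P$. Write this part as $h\mapsto\E[\xi\cdot h]$, with $\xi$ in the dual Lebesgue space. By \eqref{eq:inv}, $\xi$ is invariant under translations of $b$ modulo $1$, so $\xi=\xi(a)$. By \eqref{eq:Lambda}, the linear part of $\Lambda$ is
\[
 Z\longmapsto\sum_i\lambda_i\,\frac ik\,\E[\xi\cdot Z]=\E[\xi\cdot Z].
\]
The second step also gives $\Lambda(Z)=\E[q_\mu(X+Z)-q_\mu(X)]$, whose linear part is $\E[\nabla q_\mu(X)\cdot Z]$. Hence $\xi=\nabla q_\mu(X)$. In particular $D\tU(X)$ is a linear combination of the components of $D\tPhi_k(X)$, which proves \eqref{eq:kernel}.
\end{proof}

We now integrate along the fibers of $\Phi_k$. In case (b) we follow the constant rank argument of \cite[Theorem~3]{DL}, adapted to a function that need not be $C^1$ and to an inclusion known only on a dense set. The convexity of the fibers in the space of measures then makes the conclusion global.

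\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Let $\mu_0,\mu_1\in\mc O$ satisfy $\Phi_k(\mu_0)=\Phi_k(\mu_1)$, and set $\mu_t=(1-t)\mu_0+t\mu_1$. We must show that $U(\mu_0)=U(\mu_1)$.

In case (a), apply \eqref{eq:flat} at $\mu_t$ with $\nu=\mu_1$ and with $\nu=\mu_0$. Both linear terms vanish. Hence $t\mapsto U(\mu_t)$ has zero right derivative on $[0,1)$ and zero left derivative on $(0,1]$, so it is constant. We now assume (b), which implies that $\tU$ is locally Lipschitz.

\textit{First step - Local factorization at a regular measure.}
Let $X_0$ have a regular law in $\mc O$. The space $E:=\Ker D\tPhi_k(X_0)$ is closed and has finite codimension, so there is a bounded projection $\Pi$ onto it. The map
\[
 X\longmapsto\big(\tPhi_k(X),\Pi(X-X_0)\big)
\]
has an invertible differential at $X_0$. It is thus a smooth diffeomorphism from a neighborhood of $X_0$ onto a product of open balls $B\times B'$, with $B'\subset E$. Let $\Theta$ be its inverse. After shrinking the balls, $f:=\tU\circ\Theta$ is well defined and the first two derivatives of $\Theta$ are bounded.

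Fix $(u_1,v_1)\in B\times B'$ and $\eta>0$. Up to changing the sign of $U$, assumption (b) gives a neighborhood of $\Theta(u_1,v_1)$ in which
\begin{equation}\label{eq:subgrad}
 \tU(Y)\ge\tU(X)+D\tU(X)(Y-X)-\eta\|Y-X\|_p
\end{equation}
whenever $\tU$ is differentiable at $X$. Take $X=\Theta(u,v)$ and $Y=\Theta(u,v')$ in this neighborhood, and suppose that $\Law X$ is a Taylor point. We have
\[
 Y-X=\partial_v\Theta(u,v)(v'-v)+O(\|v'-v\|^2).
\]
Since $\tPhi_k(\Theta(u,v))=u$, the first term belongs to $\Ker D\tPhi_k(X)$, and hence to $\Ker D\tU(X)$ by \eqref{eq:kernel}. Therefore \eqref{eq:subgrad} yields
\begin{equation}\label{eq:fiber}
 f(u,v')\ge f(u,v)-C\eta\|v'-v\|-C\|v'-v\|^2,
\end{equation}
with $C$ independent of $\eta$.

By \ref{K:rearr}, the random variables whose law is a Taylor point are dense. By continuity, \eqref{eq:fiber} holds for all $(u,v)$ and $(u,v')$ near $(u_1,v_1)$. Exchanging $v$ and $v'$, and using that $\eta$ is arbitrary, we find that $\partial_vf(u_1,v_1)$ exists and vanishes. Thus $f$ does not depend on $v$. By \ref{K:rearr} again, $U(\nu)=U(\Law X_0)$ for all $\nu$ close enough to $\Law X_0$ with $\Phi_k(\nu)=\Phi_k(\Law X_0)$.

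\textit{Second step - Global factorization.}
For small $\ve>0$, the measures $\mu_t^\ve:=(1-\ve)\mu_t+\ve\gamma$ lie in $\mc O$, by openness for $t=0,1$ and by convexity in between. They are regular and have the same image under $\Phi_k$. By the first step, $t\mapsto U(\mu_t^\ve)$ is locally constant, so $U(\mu_0^\ve)=U(\mu_1^\ve)$. We conclude by letting $\ve\to0$.
\end{proof}

\begin{rmk}\label{rmk:sharp}
Let $\varphi\in C_c^\infty(\R^d)$ be nonzero and $U=\langle\varphi,\cdot\rangle$. With $\ell=\lceil p\rceil-1$, the Taylor remainder of order $\ell$ of $\varphi$ is at most $C\min(|h|^\ell,|h|^{\ell+1})\le C|h|^p$. So \eqref{eq:taylor} holds everywhere with $O$ in place of $o$. Yet $U$ does not factor through $\Phi_k$, because $\varphi$ is not a polynomial.

Some regularity is also needed in (b). If $\varphi$ has range $[0,1]$, the composition of $U$ with the Cantor function is continuous and locally constant on a dense open set, but it does not factor through $\Phi_k$.
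\end{rmk}

\begin{proof}[Proof of Corollary~\ref{coro:hilbert}]
In all three assertions, the smoothness or density condition implies $U=F(m,\Sigma)$ by Theorem~\ref{thm:factor}. We therefore assume this form. If $\xi=(\xi_1,\dots,\xi_n)$ is an orthonormal family of centered real random variables, then $(m,A)\mapsto m+A\xi$ is a linear isometry from $\R^d\times\R^{d\times n}$ into $L^2$, and
\begin{equation}\label{eq:iso}
 \tU(m+A\xi)=F(m,AA^\top)=:f(m,A).
\end{equation}

(i) Take $n=(r+2)d$. If $\tU$ is $C^r$, so is $f$. Conversely, suppose that $f$ is $C^r$. Any $r+2$ elements of $L^2$ lie in the range of one of the above isometries. Hence, for $j\le r$, the directional derivatives $T_j(X)(h_1,\dots,h_j)$ of $\tU$ exist and are multilinear in $(h_1,\dots,h_j)$. For $\|X\|_2,\|X'\|_2\le R$, the same observation gives
\[
 \|T_j(X)\|\le\sup_{B_R}\|D^jf\|,\qquad\|T_j(X)-T_j(X')\|\le\omega_{j,R}(\|X-X'\|_2),
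\]
where $\omega_{j,R}$ is the modulus of continuity of $D^jf$ on the compact ball $B_R$. For $j<r$, integration along a segment shows that $T_{j+1}$ is the Fr\'echet derivative of $T_j$. Thus $\tU$ is $C^r$.

(ii) Necessity follows from \eqref{eq:iso} with $n=d$ and from \ref{K:schwarz}. Sufficiency is the chain rule.

(iii) Let $X_0$ have a regular law, and let $S(u):=\Theta(u,0)$, with $\Theta$ as in the previous proof. Then $\tU=g\circ\tPhi_2$ near $X_0$, where $g:=\tU\circ S$. We may suppose that $\tU$ is semiconvex. The midpoint of $S(u+w)$ and $S(u-w)$ is within $C|w|^2$ of $S(u)$, and $\tU$ is locally Lipschitz. Consequently,
\[
 g(u+w)+g(u-w)-2g(u)\ge-C|w|^2
\]
near $\tPhi_2(X_0)$, so $g$ is semiconvex there. By \ref{K:alex}, it has a second order expansion at points $u$ arbitrarily close to $\tPhi_2(X_0)$. Composing with the polynomial $\tPhi_2$ shows that $\Law S(u)$ is a Taylor point. Since regular measures are dense, so are Taylor points.
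\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:test}]
Let $g(0)=g'(0)=0$ and $g''=\tanh$, and set
\[
 V(\mu):=\int g(x-m(\mu))\,\di\mu(x),\qquad u(t,\mu):=(T-t)V(\mu).
\]
We claim that a local extremum $\mu_0$ of $V$ on a fiber of $\Phi_2$ is a Dirac mass. On this convex fiber, $V$ is the linear functional $\langle g_0,\cdot\rangle$, with $g_0=g(\cdot-m(\mu_0))$. The extremum is therefore global, and we treat the case of a maximum, the other being symmetric.

The function $z\mapsto\sup\{\langle g_0,\nu\rangle\mid\Phi_2(\nu)=z\}$ is finite and concave on $\{z_2\ge z_1^2\}$. If $\mu_0$ is not a Dirac mass, this function has a supporting affine function at the interior point $\Phi_2(\mu_0)$. Testing with Dirac masses gives a polynomial $q\ge g_0$ of degree at most two with $\langle q-g_0,\mu_0\rangle=0$. Then $q-g_0$ has two double zeros, and by Rolle's theorem its third derivative vanishes somewhere. This contradicts $g'''>0$ and proves the claim. In particular $V\not\equiv0$.

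Let now $u-\phi$ have a local extremum at $(t_0,\mu_0)$, with $\phi\in\mc T$. By Theorem~\ref{thm:factor}, $\phi(t_0,\cdot)$ is constant on the fiber of $\mu_0$. By the claim, $\mu_0$ is a Dirac mass. Hence $u(\cdot,\mu_0)=0$, and so $\partial_t\phi(t_0,\mu_0)=0$.
\end{proof}

We turn to the critical class. Assertion (i) is a quantitative form of the preceding argument. It proceeds by successive replacements that preserve moments, in the spirit of Lindeberg's method.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(i)]
Let $\mc E$ be the vector space of finitely supported signed measures that annihilate the polynomials of degree at most $p-1$. For $\sigma\in\mc E$, set $c(\sigma):=|\sigma|(\R^d)\,(\diam\supp\sigma)^p$.

\textit{First step - One replacement.}
We claim that, if $\sigma\in\mc E$ and both $\rho$ and $\rho+\sigma$ belong to $\mc P_p(\R^d)$, then
\begin{equation}\label{eq:replace}
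 |U(\rho+\sigma)-U(\rho)|\le Kc(\sigma).
\end{equation}
Assume $\sigma\ne0$, and let $\ve=\sigma^+(\R^d)=\sigma^-(\R^d)$. Since $\sigma^-\le\rho$, there is $X=X(a)$ on $[0,1]^2$, with law $\rho$, which maps Lebesgue measure on $[0,\ve]$ to $\sigma^-$. For $Y\in L^p([0,1];\R^d)$ put
\[
 h_Y(a,b):=\one_{[0,\ve]}(a)\big(Y(b)-X(a)\big),\qquad\text{so that}\quad\Law(X+h_Y)=\rho-\sigma^-+\ve\Law Y .
\]
By \eqref{eq:inv} and Lemma~\ref{lem:poly}, $P_X(h_Y)$ depends only on $\Phi_{p-1}(\Law Y)$. It thus takes the same value at variables $Y^\pm$ with laws $\sigma^\pm/\ve$. As $\|h_{Y^\pm}\|_p^p\le c(\sigma)/2$, two applications of \eqref{eq:critical} give \eqref{eq:replace}.

\textit{Second step - Sums of replacements.}
Let $\mu,\nu$ be finitely supported, and write $\nu-\mu=\sigma_1+\dots+\sigma_n$ with nonzero $\sigma_i\in\mc E$. Let $\lambda$ be the probability measure proportional to $\sum_i|\sigma_i|$, and let $0<\eta<1$. Starting from $(1-\eta)\mu+\eta\lambda$, add $(1-\eta)\sigma_1/M,\dots,(1-\eta)\sigma_n/M$ in turn, and repeat this cycle $M$ times.

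After each full cycle the current measure dominates $\eta\lambda$. For large $M$, all intermediate measures are therefore probability measures. The last one is $(1-\eta)\nu+\eta\lambda$. Summing \eqref{eq:replace} and letting $\eta\to0$, we obtain by continuity of $U$
\begin{equation}\label{eq:atomic}
 |U(\nu)-U(\mu)|\le K\|\nu-\mu\|_*,
\end{equation}
where $\|\sigma\|_*$ is the infimum of $\sum_ic(\sigma_i)$ over finite decompositions $\sigma=\sum_i\sigma_i$ in $\mc E$.

\textit{Third step - Duality.}
The function $\|\cdot\|_*$ is a seminorm. By the Hahn-Banach theorem, there is a linear form $\ell$ on $\mc E$ with $|\ell|\le\|\cdot\|_*$ and $\ell(\nu-\mu)=\|\nu-\mu\|_*$. Extend $\ell$ linearly to all finitely supported signed measures and put $\psi(x):=\ell(\delta_x)$. Then $|\langle\psi,\sigma\rangle|\le c(\sigma)$ on $\mc E$.

To see that $\psi$ is continuous, fix points $z_i\in I$ that are unisolvent for the polynomials of degree at most $p-1$, with Lagrange basis $L_i$. For $|y-x|\le r$, the measure
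\[
 \delta_y-\sum_iL_i\big((y-x)/r\big)\,\delta_{x+rz_i}
\]
belongs to $\mc E$ and has cost at most $Cr^p$. So $\psi$ is within $Cr^p$ of a polynomial on $B(x,r)$, for every $r>0$. Its oscillation at $x$ is therefore zero.

Next, the measure $\sum_{j=0}^p(-1)^{p-j}\binom pj\delta_{x+jh}$ belongs to $\mc E$ and has cost $(2p)^p|h|^p$. This bounds the $p$-th differences of $\psi$. Passing to the limit in distributions, we get $(2p)^{-p}\psi\in\mc Z_p$. Hence $\|\nu-\mu\|_*\le(2p)^p\zeta_p(\mu,\nu)$, and \eqref{eq:atomic} proves (i) for finitely supported measures.

For compactly supported $\mu$, partition $\R^d$ into cubes of diameter $r$ and apply \ref{K:cub} with degree $p-1$ in each cube. This gives a finitely supported $\mu_r$ with $\Phi_{p-1}(\mu_r)=\Phi_{p-1}(\mu)$ and $W_p(\mu_r,\mu)\le r$. By Taylor's formula, $\zeta_p(\mu_r,\mu)\le2r^p/p!$. Do the same for $\nu$ and let $r\to0$.
\end{proof}

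For (ii), we match finitely many moments of $\nu$ by a smooth displacement of $\mu$, and control the rest by (i).

\begin{proof}[Proof of Theorem~\ref{thm:critical}(ii)]
Let $H$ be the quotient of $H^s(I)$ by the constants. Its dual is $\msr H_0:=\{\sigma\in\msr H\mid\langle1,\sigma\rangle=0\}$. Let $\mc K$ be the set of restrictions to $I$ of the functions in $\mc Z_p$ whose Taylor polynomial of degree $p-1$ at $0$ vanishes. It is bounded in $W^{p,\infty}(I)$, hence relatively compact in $H$.

Fix $\eta>0$. Choose $J\ge p-1$ such that each element of $\mc K$ is within $\eta$ of the space $V\subset H$ of polynomials of degree at most $J$. Let $v_1,\dots,v_n$ be an orthonormal basis of $V$. The constants in the terms $O(t^2)$ below may depend on $\eta$.

\textit{First step - Matching the observations.}
For a smooth vector field $w$ compactly supported in the interior of $I$, define $Tw\in\msr H_0$ by
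\[
 \langle\varphi,Tw\rangle:=\int\nabla\varphi\cdot w\,\di\mu .
\]
This is well defined because $s\ge1$ and the density of $\mu$ is bounded. The range of $T$ is dense in $\msr H_0$, because a function annihilating it has zero gradient almost everywhere on $I$. Choose $w_i$ with $Tw_i$ close to the linear form $(\cdot,v_i)_H$. After multiplying the family $(w_i)$ by a matrix close to the identity, we have
\[
 \langle v_j,Tw_i\rangle=\delta_{ij},\qquad\|Tw_a\|_{\msr H}\le2|a|,\qquad\text{where }w_a:=\sum_ia_iw_i,\ a\in\R^n .
\]
For small $a$, the measure $\rho_a:=(\mathrm{id}+w_a)_\#\mu$ is carried by $I$. The smooth map $a\mapsto(\langle v_j,\rho_a-\mu\rangle)_j$ has differential equal to the identity at $0$.

Let $\nu\in\mc P(I)$, with $t:=\|\nu-\mu\|_{\msr H}$ small. The vector $b:=(\langle v_j,\nu-\mu\rangle)_j$ satisfies $|b|\le t$. The inverse function theorem gives $a=b+O(t^2)$ such that $\Phi_J(\rho_a)=\Phi_J(\nu)$.

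\textit{Second step - The two increments.}
Let $\varphi\in\mc K$, and let $v$ be its orthogonal projection on $V$. Since $p\ge2$, the second derivatives of $\varphi-v$ are bounded on $I$, uniformly over $\varphi\in\mc K$. Thus
\[
 \langle\varphi,\nu-\rho_a\rangle=\langle\varphi-v,\nu-\rho_a\rangle=\langle\varphi-v,\nu-\mu-Tw_a\rangle+O(t^2)\le3\eta t+O(t^2).
\]
The supremum of the left-hand side over $\mc K$ is $\zeta_p(\rho_a,\nu)$. With $C_0:=3(2p)^pK$, assertion (i) gives
\[
 |U(\nu)-U(\rho_a)|\le C_0\eta t+O(t^2).
\]
On the other hand, if $X$ has law $\mu$, then \eqref{eq:critical} gives
\[
 U(\rho_a)-U(\mu)=D\tU(X)(w_a(X))+O(t^2)=\langle\psi_\eta,\nu-\mu\rangle+O(t^2),
\]
where $\psi_\eta:=\sum_iD\tU(X)(w_i(X))\,v_i$. Altogether,
\begin{equation}\label{eq:approx}
 \limsup_{\|\nu-\mu\|_{\msr H}\to0}\frac{|U(\nu)-U(\mu)-\langle\psi_\eta,\nu-\mu\rangle|}{\|\nu-\mu\|_{\msr H}}\le C_0\eta .
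\end{equation}

\textit{Third step - Conclusion.}
Apply \eqref{eq:approx} for $\eta$ and $\eta'$ to $\nu=(1+\ve f)\mu$, with $f$ bounded and $\int f\,\di\mu=0$, and let $\ve\to0$. We obtain
\[
 |\langle\psi_\eta-\psi_{\eta'},f\mu\rangle|\le C_0(\eta+\eta')\|f\mu\|_{\msr H}.
\]
The measures $f\mu$ are dense in $\msr H_0$, since only constants annihilate them. Hence $\psi_\eta$ converges in $H$ to some $\psi$ as $\eta\to0$, and \eqref{eq:approx} gives the announced expansion. By \eqref{eq:fluct}, its remainder at $\nu=\mu^N$ is $o(N^{-1/2})$ in probability. The classical central limit theorem for $\langle\psi,\mu^N-\mu\rangle$ ends the proof.
\end{proof}

The counterexample in (iii) detects the empty regions between the sample points.

\begin{proof}[Proof of Theorem~\ref{thm:critical}(iii)]
All constants in this proof depend only on $p$, $d$ and the fixed cutoff functions.

\textit{First step - A functional at one scale.}
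Let $\theta(x):=\exp(-\sqrt{1+|x|^2})$, so that $|D^r\theta|\le C\theta$ for $r\le p$. For $0<\delta\le1/2$, let $Z_\delta:=\delta\mathbb Z^d\cap B(0,1/2)$, whose cardinality is comparable to $\delta^{-d}$. For $z\in Z_\delta$ set
\[
 \theta_z(x):=\theta\big((x-z)/\delta\big),\qquad b_z(\nu):=\delta^{-d}\langle\theta_z,\nu\rangle .
\]
Since $B(z,\delta)\subset I$, we have $b_z(\mu)\ge3c_0$ for some constant $c_0>0$. Choose a smooth $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,c_0]$ and to $0$ on $[2c_0,\infty)$, and define
\[
 V_\delta(\nu):=\frac1{\#Z_\delta}\sum_{z\in Z_\delta}\chi(b_z(\nu)).
\]
Then $V_\delta$ vanishes on a weak neighborhood of $\mu$. If $\nu=N^{-1}\sum_{i=1}^N\delta_{x_i}$, then
\[
 \sum_zb_z(\nu)^{1/2}\le(N\delta^d)^{-1/2}\sum_i\sum_z\theta_z(x_i)^{1/2}\le C(N\delta^{-d})^{1/2}.
\]
The proportion of points $z$ with $b_z(\nu)>c_0$ is thus at most $C(N\delta^d)^{1/2}$. Hence there is $\kappa>0$ such that
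\begin{equation}\label{eq:holes}
 V_\delta(\mu^N)\ge3/4\qquad\text{whenever }N\le\kappa\delta^{-d}.
\end{equation}

\textit{Second step - Derivatives along lines.}
For $X,h\in L^p$, the function $\beta_z(t):=b_z(\Law(X+th))$ is $C^p$, by dominated convergence. Put
\[
 \tau_z(t):=\big(\delta^{-p-d}\,\E[\theta_z(X+th)|h|^p]\big)^{1/p}.
\]
H\"older's inequality gives $|\beta_z^{(r)}|\le C\beta_z^{1-r/p}\tau_z^r$ for $1\le r\le p$. The derivatives of $\chi$ vanish unless $\beta_z\le2c_0$, so the chain rule yields $|(\chi\circ\beta_z)^{(r)}|\le C\tau_z^r$. Since $\sum_z\theta_z\le C$, the average of $\tau_z^p$ over $Z_\delta$ is at most $C\delta^{-p}\|h\|_p^p$. By Jensen's inequality,
\begin{equation}\label{eq:Vder}
 \Big|\frac{\di^r}{\di t^r}\widetilde V_\delta(X+th)\Big|\le C\big(\|h\|_p/\delta\big)^r,\qquad1\le r\le p .
\end{equation}

\textit{Third step - Combining the scales.}
Choose $\delta_j$ inductively, with $\delta_j\le\delta_{j-1}/2$, so small that $N_j:=\lfloor\kappa\delta_j^{-d}\rfloor\ge j$ and
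\begin{equation}\label{eq:lln}
 \mathbb P\big(V_{\delta_i}(\mu^{N_j})=0\text{ for all }i<j\big)\ge1-1/j .
\end{equation}
This is possible by the law of large numbers. Let $\chi_0,\chi_1:\R\to[0,1]$ be smooth, with disjoint compact supports, $\chi_0(0)=1$ and $\chi_1=1$ on $[3/4,1]$. Define
\[
 U:=\sum_{j\ge1}U_j,\qquad U_j:=\delta_j^p\,\chi_1(V_{\delta_j})\prod_{i<j}\chi_0(V_{\delta_i}).
\]
By \eqref{eq:Vder}, the Leibniz rule and the bound $\sum_{i\le j}\delta_i^{-1}\le2\delta_j^{-1}$,
\begin{equation}\label{eq:Uder}
 \Big|\frac{\di^r}{\di t^r}\tU_j(X+th)\Big|\le C\delta_j^{p-r}\|h\|_p^r,\qquad0\le r\le p .
\end{equation}

The functions $\tU_j$ have pairwise disjoint supports. So the bound \eqref{eq:Uder} with $r=p$ also holds for each partial sum, and by Taylor's formula the partial sums satisfy \eqref{eq:critical} with a common constant $K$. For $r<p$, the derivatives in \eqref{eq:Uder} at $t=0$ are continuous homogeneous polynomials in $h$, with norms summable in $j$. The Taylor polynomials therefore converge, and $U\in\mc C_p(K)$.

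Finally $U\ge0$ and $U(\mu)=0$. On the event in \eqref{eq:lln}, the bound \eqref{eq:holes} gives $U(\mu^{N_j})\ge\delta_j^p\ge cN_j^{-p/d}$.
\end{proof}

\appendix
\section{Auxiliary algebraic and functional results}\label{app}

\subsection{Invariant polynomials}

For $d=1$, the next lemma is due to A.Nemirovskii \& S.Semenov~\cite{NS}, see also \cite{GGJ}. We include a proof valid in every dimension.

\begin{lemma}\label{lem:poly}
Let $1\le\ell\le p$ be an integer. Let $R$ be a continuous polynomial of degree at most $\ell$ on $L^p([0,1];\R^d)$, invariant under automorphisms of $[0,1]$. Then $R=G\circ\tPhi_\ell$ for some polynomial $G$ of degree at most $\ell$.
\end{lemma}

\begin{proof}
Let $S_n$ be the space of functions that are constant on the $2^n$ dyadic intervals of generation $n$, with values $y_1,\dots,y_{2^n}\in\R^d$. On $S_n$, the function $R$ is a polynomial of degree at most $\ell$, invariant under permutations of the $y_i$. It is thus a linear combination of a constant and of sums
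\[
 \sum_{i_1,\dots,i_r\ \mathrm{distinct}}y_{i_1}^{\alpha_1}\cdots y_{i_r}^{\alpha_r},\qquad|\alpha_j|\ge1,\quad\sum_j|\alpha_j|\le\ell .
\]
Such a sum equals $\prod_j\sum_iy_i^{\alpha_j}$ minus sums of the same type with fewer indices. By induction on $r$, the set $\mc A_n$ of polynomials $G$ of degree at most $\ell$ such that $R=G\circ\tPhi_\ell$ on $S_n$ is nonempty.

The sets $\mc A_n$ form a decreasing sequence of affine subspaces of a finite dimensional space. They therefore have a common element $G$. Since $\bigcup_nS_n$ is dense and both sides are continuous, $R=G\circ\tPhi_\ell$ everywhere.
\end{proof}

\subsection{Change of representative}

\begin{lemma}\label{lem:law}
If \eqref{eq:taylor} holds at $X$, then it holds at every $X'$ with the same law. If moreover $D\tU(X)(h)=\E[\nabla q(X)\cdot h]$ for a polynomial $q$ of degree at most $k$, then $D\tU(X')(h)=\E[\nabla q(X')\cdot h]$.
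\end{lemma}

\begin{proof}
Write $|\tU(X+h)-P(h)|\le\omega(\|h\|_p)\|h\|_p^p$ for small $h$, with $\omega$ nondecreasing and $\omega(0+)=0$. By \ref{K:rearr}, there are automorphisms $\tau_n$ such that $X_n:=X\circ\tau_n\to X'$ in $L^p$. The polynomial $P_n(h):=P(h\circ\tau_n^{-1})$ gives an expansion at $X_n$ with the same $\omega$.

The multilinear forms defining $P_n$ have norms independent of $n$. Their pointwise limits along a free ultrafilter define a continuous polynomial $P'$ of degree at most $k$, with $P'(0)=\tU(X')$. For small $h\ne0$, set $h_n:=h+X'-X_n$. Then
\[
 |\tU(X'+h)-P_n(h_n)|\le\omega(\|h_n\|_p)\|h_n\|_p^p,\qquad P_n(h_n)-P_n(h)\to0 .
\]
In the limit, $|\tU(X'+h)-P'(h)|\le\omega(2\|h\|_p)\|h\|_p^p$, which is the first claim.

Under the additional assumption, the linear part of $P_n$ is $h\mapsto\E[\nabla q(X_n)\cdot h]$. This is the derivative at $X_n$ of the continuous polynomial $Y\mapsto\E[q(Y)]$, so it converges to $\E[\nabla q(X')\cdot h]$.
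\end{proof}

\end{document}
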